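# A Short Proof of Chen's Theorem on Kernel Estimation of Expected Shortfall

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Chen (2008) showed that the kernel estimator of expected shortfall is asymptotically normal, has a bias of order $h^2$, and has no variance term of order $h/n$. This note derives all three conclusions from one convolution identity. The losses are stationary and geometrically $\alpha$-mixing, with a finite moment of order above two and a density that is positive and Lipschitz at the value at risk. The kernel is symmetric, bounded and sufficiently light-tailed. The bandwidth satisfies $n^{-1/2+\eta}\le h=o(n^{-1/4})$ for some $\eta>0$, and normality requires a positive long-run variance. The proof does not differentiate the kernel, expand the quantile estimator, or compute any term of order $h/n$.

**KEYWORDS:** expected shortfall, kernel smoothing, strong mixing, value at risk.

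## 1. INTRODUCTION

Consider a strictly stationary series $\{Y_t\}$ of losses, such as the negative log returns of an asset, with marginal distribution function $F$. For a fixed $p\in(0,1)$, the value at risk (VaR) and the expected shortfall (ES) are
$$
\nu_p=\inf\{y:F(y)\ge 1-p\},\qquad \mu_p=E(Y_1\mid Y_1>\nu_p).
$$
The ES can be estimated by averaging the losses beyond the sample VaR, or by the kernel-smoothed average of Scaillet (2004). The main theorem of Chen (2008), his Theorem 2, shows that smoothing with bandwidth $h$ adds a bias and leaves the variance unchanged up to $o(h/n)$.

The variance statement is the delicate part. Chen expands the estimator in the error of the kernel VaR estimator and draws on the theory of that estimator in Chen and Tang (2005). He then bounds third-order covariances and fourth moments. Finally he evaluates three contributions of order $h/n$, which cancel.

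Later work gives other routes to the limit law of the unsmoothed estimator. Zwingmann and Holzmann (2016) use M-estimation for independent data. Wei and Zitikis (2022) and Gribkova, Wang and Zitikis (2025) work with integrated quantiles, the latter also for time series. A limit law does not, however, determine a variance to within $o(h/n)$. On smoothed estimators, Linton and Xiao (2013) treat losses with infinite variance, and Luo (2020) studies a different kernel estimator. I know of no earlier proof of the full theorem other than Chen's.

The proof given here starts by centring the losses at $\nu_p$. The kernel estimator is then an average of the empirical tail sum over thresholds near zero. In that range the tail sum equals its value at zero minus a fixed parabola, up to an error of size $o(h/\sqrt n)$ in $L^2$. The value at zero gives the normal limit and the variance, and the parabola gives the bias. The estimated VaR only fixes the centre of the average, so a rough bound on its location suffices.

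Several ingredients are old. The linear approximation in (3) below is Chen's. Treating a smoothed empirical process as a convolution is standard (van der Vaart, 1994), as is the counting of indices by gaps used in Lemma 1 (see Doukhan and Louhichi, 1999). The simplification lies in steps (A.5) and (A.6), which replace the second-order calculation. The only results on dependent sequences used without proof are the classical covariance inequalities and central limit theorem stated in the Appendix.

Section 2 defines the estimators and Section 3 states the results. The Appendix contains the proofs.

## 2. NONPARAMETRIC ESTIMATORS

Write $Y_{(r)}$ for the $r$th order statistic of $Y_1,\dots,Y_n$, and $I(\cdot)$ for an indicator. The unsmoothed estimators are
$$
\hat\nu_p=Y_{(\lfloor n(1-p)\rfloor+1)},\qquad
\hat\mu_p=\frac{\sum_{t=1}^nY_tI(Y_t\ge\hat\nu_p)}{\sum_{t=1}^nI(Y_t\ge\hat\nu_p)}. \tag{1}
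$$

For a probability density $K$ and a bandwidth $h=h_n>0$, put
$$
G_h(x)=\int_{x/h}^\infty K(u)\,du,\qquad S_h(z)=n^{-1}\sum_{t=1}^nG_h(z-Y_t).
$$
The function $S_h$ is continuous and nonincreasing, with limits $1$ and $0$. Let $\hat\nu_{p,h}$ be any measurable solution of $S_h(z)=p$. The kernel estimator of the ES is
$$
\hat\mu_{p,h}=(np)^{-1}\sum_{t=1}^nY_tG_h(\hat\nu_{p,h}-Y_t). \tag{2}
$$

## 3. MAIN RESULTS

Let $\mathcal F_i^j$ be the $\sigma$-field generated by $\{Y_t:i\le t\le j\}$. The strong mixing coefficients are
$$
\alpha(k)=\sup_{j\ge1}\ \sup_{A\in\mathcal F_1^j,\ B\in\mathcal F_{j+k}^\infty}|P(A\cap B)-P(A)P(B)|.
$$
Throughout, $\|\cdot\|_q$ is the $L^q$ norm and $C$ is a constant that may change from line to line. The conditions are as follows.

(i) $\{Y_t\}$ is strictly stationary, and $\alpha(k)\le C\rho^k$ for some $\rho\in(0,1)$.

(ii) $E|Y_1|^{2+\delta}<\infty$ for some $\delta>0$. In a neighbourhood $\mathcal B$ of $\nu_p$, $F$ has a density $f$ with $f(\nu_p)>0$ and $|f(y)-f(\nu_p)|\le C|y-\nu_p|$.

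(iii) $K$ is a symmetric probability density with $K(u)\le C(1+|u|)^{-5}$. Its variance is denoted by $\sigma_K^2$.

(iv) $nh^4\to0$, and $h\ge n^{-1/2+\eta}$ for some $\eta>0$ and all large $n$.

With $x^+=\max(x,0)$ and $\gamma(k)=\operatorname{Cov}\{(Y_1-\nu_p)^+,(Y_{k+1}-\nu_p)^+\}$, define
$$
L_n=\frac1{np}\sum_{t=1}^n\{(Y_t-\nu_p)^+-p(\mu_p-\nu_p)\},\qquad
\sigma_0^2(p,n)=\frac1p\Big\{\gamma(0)+2\sum_{k=1}^{n-1}\gamma(k)\Big\}. \tag{3}
$$
Under (i) and (ii), $EL_n=0$ and $\sigma_0^2(p,n)$ converges to a limit $\sigma_0^2(p)\ge0$.

The first theorem is the benchmark for comparison. It is not used in proving the second, which is Chen's main theorem.

**Theorem 1.** *Assume (i), (ii), and that $P(Y_1=Y_{k+1}\in\mathcal B)=0$ for all $k\ge1$. Then for every $\kappa>0$,*
$$
\|\hat\mu_p-\mu_p-L_n\|_2=O(n^{-1+\kappa}),\qquad
\operatorname{Var}(\hat\mu_p)=p^{-1}n^{-1}\sigma_0^2(p,n)+O(n^{-3/2+\kappa}).
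$$
*If $\sigma_0^2(p)>0$, then $\sqrt{pn}\,\sigma_0^{-1}(p,n)(\hat\mu_p-\mu_p)\xrightarrow{d}N(0,1)$.*

**Theorem 2.** *Under (i)–(iv),*
$$
\hat\mu_{p,h}-\mu_p=L_n-\tfrac12p^{-1}\sigma_K^2h^2f(\nu_p)+R_n,\qquad \|R_n\|_2=o(hn^{-1/2}). \tag{4}
$$
*Consequently,*
$$
\operatorname{Bias}(\hat\mu_{p,h})=-\tfrac12p^{-1}\sigma_K^2h^2f(\nu_p)+o(h^2), \tag{5}
$$
$$
\operatorname{Var}(\hat\mu_{p,h})=p^{-1}n^{-1}\sigma_0^2(p,n)+o(h/n), \tag{6}
$$
*and, if $\sigma_0^2(p)>0$,*
$$
\sqrt{pn}\,\sigma_0^{-1}(p,n)(\hat\mu_{p,h}-\mu_p)\xrightarrow{d}N(0,1). \tag{7}
$$

Formulas (5) and (6) describe the moments of the estimator itself, with no truncation. When both theorems apply, the two variances differ by $o(h/n)$.

**Comparison with Chen's conditions.** Chen works with the same mixing and moment conditions and a density that is twice continuously differentiable near $\nu_p$.¹ His kernel is a smooth symmetric density on $[-1,1]$. His bandwidth satisfies $nh^{3-\beta}\to\infty$ for every $\beta>0$ and $nh^4\log^2n\to0$. Conditions (i)–(iv) cover this setting, and they also admit the uniform and Gaussian kernels.

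Chen further assumes bounded second partial derivatives for the joint distribution function of $(Y_1,Y_{k+1})$ near $(\nu_p,\nu_p)$. Theorem 2 does not need this. It implies the absence of ties required in Theorem 1, because the relevant part of the diagonal is covered by $O(1/s)$ squares of side $s$, each of probability $O(s^2)$.

**Nondegeneracy.** Two requirements of the original are made explicit here. The first is $f(\nu_p)>0$, which Chen uses when he divides by $f(\nu_p)$. The second is $\sigma_0^2(p)>0$, without which (7) is false. Indeed, if $\sigma_0^2(p)=0$, then (A.3) below shows that $\sigma_0^2(p,n)$ is exponentially small and $\|L_n\|_2=O(1/n)$. By (4), the standardized statistic then diverges whenever it is defined.

¹ The conditions and the definition of $\sigma_0^2$ are only partly legible in the copy of Chen's paper available to me, so this comparison relies partly on my recollection of the published version. The factor $1/p$ in the definition (3) of $\sigma_0^2$ is the one required by the scaling in (6) and (7). Weighting $\gamma(k)$ by $1-k/n$ would change $\sigma_0^2(p,n)$ by $O(1/n)$ and affect neither theorem.

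## APPENDIX: PROOFS

Two classical results are used. First, if $U$ is $\mathcal F_1^j$-measurable and $V$ is $\mathcal F_{j+k}^\infty$-measurable, then
$$
\begin{aligned}
|\operatorname{Cov}(U,V)|&\le4\alpha(k)\|U\|_\infty\|V\|_\infty,\\
|\operatorname{Cov}(U,V)|&\le12\alpha(k)^{\delta/(2+\delta)}\|U\|_{2+\delta}\|V\|_{2+\delta}
\end{aligned} \tag{A.1}
$$
(Ibragimov and Linnik, 1971, Theorem 17.2.1; Davydov, 1968).

Second, let $\{\xi_t\}$ be a centred, strictly stationary sequence with $E|\xi_1|^{2+\delta}<\infty$ and $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$. If $s^2=E\xi_1^2+2\sum_{k\ge1}E\xi_1\xi_{k+1}$ is positive, then $n^{-1/2}\sum_{t\le n}\xi_t\xrightarrow{d}N(0,s^2)$ (Ibragimov and Linnik, 1971, Theorem 18.5.3).

Applied to the summands of $L_n$, which do not depend on $n$ or $h$, the second result gives
$$
\sqrt{pn}\,\sigma_0^{-1}(p,n)L_n\xrightarrow{d}N(0,1)\qquad\text{if }\sigma_0^2(p)>0. \tag{A.2}
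$$
The first gives
$$
|\gamma(k)|\le C\rho^{k\delta/(2+\delta)},\qquad
\operatorname{Var}(L_n)-\frac{\sigma_0^2(p,n)}{pn}=-\frac{2}{p^2n^2}\sum_{k=1}^{n-1}k\gamma(k)=O(n^{-2}). \tag{A.3}
$$

Put $Z_t=Y_t-\nu_p$, $f_0=f(\nu_p)$ and $g_x(z)=z\{I(z>x)-I(z>0)\}$. Note that $|g_x(z)|\le|x|\,I(|z|\le|x|)$. For all real $x$,
$$
\begin{gathered}
P(|Z_1|\le|x|)\le C|x|,\qquad |P(Z_1>x)-p+f_0x|\le Cx^2,\\
|Eg_x(Z_1)+\tfrac12f_0x^2|\le C|x|^3.
\end{gathered} \tag{A.4}
$$
For small $|x|$ these follow by integrating $f(\nu_p+z)=f_0+O(|z|)$. For $|x|$ bounded away from zero they hold on enlarging $C$.

**Lemma 1.** *Assume (i) and (ii), fix $\varepsilon\in(0,1/2)$, and put $a=n^{-1/2+\varepsilon}$. Then $P(|\hat\nu_p-\nu_p|>a)=O(n^{-m})$ for every $m>0$. Under (i)–(iv) the same holds for $\hat\nu_{p,h}$.*

*Proof.* Treat $\hat\nu_p$ as the case $h=0$, with $S_0(z)=n^{-1}\sum_tI(Y_t>z)$. For $h>0$ we have $ES_h(\nu_p+x)=\int K(u)P(Z_1>x-hu)\,du$. In both cases, (A.4) gives
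$$
ES_h(\nu_p\pm a)=p\mp f_0a+O(a^2+h^2)=p\mp f_0a+o(a).
$$
Suppose that $n$ is large and both $S_h(\nu_p\pm a)$ are within $f_0a/2$ of their means. Then $S_h(\nu_p+a)<p<S_h(\nu_p-a)$, and monotonicity places the estimated VaR within $a$ of $\nu_p$. It therefore suffices to bound $P(|\bar\xi|>f_0a/2)$, where $\bar\xi=n^{-1}\sum_t\xi_t$ and $\xi_t$ is a centred function of $Y_t$ with $|\xi_t|\le1$.

Fix an integer $r\ge1$, let $\ell=\lceil n^\varepsilon\rceil$, and expand
$$
E\bar\xi^{2r}=n^{-2r}\sum_{t_1,\dots,t_{2r}}E(\xi_{t_1}\cdots\xi_{t_{2r}}).
$$
Sort each tuple of indices and cut it into clusters at the gaps exceeding $\ell$. If some cluster has a single entry, applying (A.1) on each side of it bounds the term by $8\alpha(\ell)$. Otherwise there are $j\le r$ clusters. Such tuples number at most $C_r\sum_{j\le r}n^j(\ell+1)^{2r-j}=O((n\ell)^r)$, and each term is at most $1$. Markov's inequality now gives
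$$
P(|\bar\xi|>f_0a/2)\le C_ra^{-2r}\{(\ell/n)^r+\rho^\ell\}=O(n^{-\varepsilon r}).
$$
Since $r$ is arbitrary, the lemma follows. $\square$

Define the empirical tail sum and its deviation from a parabola by
$$
M(x)=n^{-1}\sum_{t=1}^nZ_tI(Z_t>x),\qquad e(x)=M(x)-M(0)+\tfrac12f_0x^2.
$$
By (3), $M(0)=p(\mu_p-\nu_p+L_n)$.

**Lemma 2.** *Under (i) and (ii), $\|e(x)\|_2\le C(|x|^3+n^{-1/2}|x|^{5/4})$ for all $x$ and $n$.*

*Proof.* We have $e(x)=n^{-1}\sum_tg_x(Z_t)+\frac12f_0x^2$, so $|Ee(x)|\le C|x|^3$ by (A.4). In absolute value, the lag-$k$ covariance of $g_x(Z_t)$ is at most $Eg_x(Z_1)^2\le C|x|^3$. By (A.1) it is also at most $Cx^2\rho^k$. It is thus bounded by the geometric mean $C|x|^{5/2}\rho^{k/2}$. Summing over $k\ge0$ gives $\operatorname{Var}e(x)\le C|x|^{5/2}/n$. $\square$

### Proof of Theorem 1

We may assume $\kappa<1/2$. Take $a$ as in Lemma 1 with $\varepsilon=\kappa/2$, and put
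$$
d=\hat\nu_p-\nu_p,\qquad N=\sum_tI(Z_t\ge d),\qquad T=n^{-1}\sum_tZ_tI(Z_t\ge d).
$$
Then $D_n:=\hat\mu_p-\mu_p-L_n=nT/N-M(0)/p$. Since $N\ge np$, and $|T|$ and $M(0)$ are at most $n^{-1}\sum_t|Z_t|$, we have $\|D_n\|_{2+\delta}\le C$. Hölder's inequality and Lemma 1 give $\|D_nI(|d|>a)\|_2=O(n^{-1})$.

If $|d|\le a$ and $n$ is large, there are almost surely no ties at $\hat\nu_p$, so $N<np+1$. On this event,
$$
|D_n|\le\frac{|T|}{np^2}+\frac{|T-M(0)|}{p}\le\frac{|T|}{np^2}+\frac ap\cdot\frac1n\sum_tI(|Z_t|\le a).
$$
The last average has mean $O(a)$ by (A.4) and variance $O(1/n)$ by (A.1). Hence $\|D_n\|_2=O(a^2)=O(n^{-1+\kappa})$. The remaining claims follow from (A.2), (A.3) and the Cauchy–Schwarz inequality. $\square$

### Proof of Theorem 2

Take $a$ as in Lemma 1 with $\varepsilon=\eta/3$, noting that (iv) forces $\eta<1/4$. Then $a\le h$ for large $n$, and $a^2=o(hn^{-1/2})$. Put $d=\hat\nu_{p,h}-\nu_p$.

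By the symmetry of $K$,
$$
G_h(\hat\nu_{p,h}-Y_t)=\int K(u)I(Z_t>d+hu)\,du.
$$
These weights sum to $np$, by the definition of $\hat\nu_{p,h}$. Therefore (2) yields the exact identity
$$
\begin{aligned}
p(\hat\mu_{p,h}-\nu_p)&=\int K(u)M(d+hu)\,du\\
&=M(0)-\tfrac12f_0(d^2+h^2\sigma_K^2)+\int K(u-d/h)\,e(hu)\,du.
\end{aligned} \tag{A.5}
$$
The remainder in (4) is thus given by
$$
pR_n=-\tfrac12f_0d^2+\int K(u-d/h)\,e(hu)\,du.
$$

When $|d|\le a\le h$, condition (iii) gives $K(u-d/h)\le C(1+|u|)^{-5}$. This bound is not random, so the dependence between $d$ and $e$ plays no role. Minkowski's integral inequality and Lemma 2 give
$$
\begin{aligned}
\|R_nI(|d|\le a)\|_2&\le Ca^2+C\int\frac{\|e(hu)\|_2}{(1+|u|)^5}\,du\\
&\le C(a^2+h^3+n^{-1/2}h^{5/4})=o(hn^{-1/2}),
\end{aligned} \tag{A.6}
$$
where the last step uses $h^2=o(n^{-1/2})$.

For the complementary event, note that $p|\hat\mu_{p,h}-\nu_p|$ and $M(0)$ are at most $n^{-1}\sum_t|Z_t|$. The definition of $R_n$ in (4) then shows that $\|R_n\|_{2+\delta}\le C$. By Hölder's inequality and Lemma 1,
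$$
\|R_nI(|d|>a)\|_2\le C\,P(|d|>a)^{\delta/(4+2\delta)}=O(n^{-1})=o(hn^{-1/2}).
$$
This proves (4).

Taking expectations in (4) gives (5), since $EL_n=0$ and $n^{-1/2}=o(h)$. By (A.3), $\|L_n\|_2=O(n^{-1/2})$, so
$$
|\operatorname{Var}(\hat\mu_{p,h})-\operatorname{Var}(L_n)|\le2\|L_n\|_2\|R_n\|_2+\|R_n\|_2^2=o(h/n).
$$
Together with (A.3), this gives (6). Finally, $\sqrt n\,h^2\to0$ and $\sqrt n\,\|R_n\|_2\to0$, so (7) follows from (A.2). $\square$
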